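\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,bm,cite}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\uu}{\bm{u}}
\newcommand{\F}{\bm{F}}
\newcommand{\X}{\bm{X}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\Us}{\mathcal{U}}
\newcommand{\Bs}{\mathcal{B}}
\newcommand{\Xr}{\mathcal{X}_r}
\newcommand{\Xo}{\mathcal{X}_0}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Reach-avoid Controllers Synthesis for Control-affine Systems: An Exponential Law between Gain and Risk}
\author{Claude}
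\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A reach-avoid task can be solvable from every initial state and still admit no Lipschitz reach-avoid controller. In this paper we determine how close Lipschitz feedback can come. We consider control-affine systems with $C^2$ coefficients and a compact convex input set, a bounded open safe set, an open target set, and a budget on a positive running cost that is convex in the input. The task is assumed solvable in open loop from each point of a compact initial set. We first treat ordinary differential equations. For every large $L$ we construct a smooth static feedback, with Lipschitz constant at most $L$, that fails on a set of initial states of volume at most $e^{-cL}$. For polynomial data, sum-of-squares programs of large degree $d$, which contain no bilinear term, return a controller with certified failure volume at most $e^{-cd}$. Call the task obstructed if a slight relaxation of it still admits no Lipschitz reach-avoid controller. For an obstructed task with a thick initial set, every feedback with Lipschitz constant $L$ fails on volume at least $e^{-CL}$, so the exponential law in $L$ is sharp. We then treat stochastic differential equations with nondegenerate noise of small intensity $\epsilon$. For an obstructed task, the best failure probability that can be guaranteed from all initial states is close to one when $L\le c\log(1/\epsilon)$, and is $\exp(-\Theta(\min\{L,\epsilon^{-2}\}))$ when $L\ge C\log(1/\epsilon)$. The constants depend on the task.
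\end{abstract}

\section{Introduction}
Many safety-critical tasks ask a system to reach a target without leaving a safe set on the way. One would like to accomplish them with a static Lipschitz feedback, which is simple to implement and gives a well-posed closed loop. One would also like to obtain this feedback, together with a proof of its correctness, by convex optimization.

Xue \cite{xue2023} proposed control guidance-barrier functions for this purpose, for both deterministic and stochastic systems. Two difficulties remain. First, the exponential condition of \cite{xue2023} is convex but restrictive, while its weaker conditions are bilinear and are solved by alternating iterations. Second, all of its deterministic conditions produce a Lipschitz feedback that succeeds from every initial state, and there may be no such feedback. A vehicle that cannot stop may be able to pass an obstacle from each initial position. Yet if a Lipschitz law sends some positions to the left and others to the right, it sends a position in between into the obstacle. No weakening of a sufficient condition can remove this difficulty.

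In this paper we therefore ask how small the \emph{risk} can be made, measured by the volume of failing initial states or by the probability of failure. We work with control-affine systems, a compact convex input set and a compact initial set from each point of which the task is solvable in open loop. The task includes a budget, for example on time or on the accumulated deviation from a nominal controller. Assumptions \ref{as:data} and \ref{as:solv} give the precise hypotheses. No rank condition, barrier function or initial feasible controller is required. Our contributions are the following.
\begin{enumerate}
\item For deterministic systems, an explicit smooth feedback with Lipschitz constant $L$ has risk at most $e^{-cL}$ for large $L$. If the task is obstructed and the initial set is thick (Definition \ref{def:obs}), no such feedback has risk below $e^{-CL}$. The same law holds for polynomial controllers, with the degree in place of $L$ (Theorem \ref{th:gain}).
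\item For polynomial data, semidefinite programs that search jointly for the controller and its certificate reach a certified risk of $e^{-cd}$ at degree $d$ (Theorem \ref{th:sdp}). The degree needed is thus logarithmic in the reciprocal of the tolerated risk, even when the task is obstructed.
\item Under small noise of intensity $\epsilon$, degenerate or not, the explicit feedback has failure probability at most $e^{-cL}+e^{-c/\epsilon^2}$ on average over the initial set (Theorem \ref{th:avg}). For nondegenerate noise and an obstructed task, we determine the best guarantee valid at \emph{every} initial state, up to constants in the exponent. It has one transition at $L$ of order $\log(1/\epsilon)$ and another at $L$ of order $\epsilon^{-2}$ (Theorem \ref{th:worst}).
\end{enumerate}

All the upper bounds rest on one mechanism. We allow a trajectory to violate the guidance-barrier inequality, provided that the flow expands volume around it at a rate proportional to the gain. The flow is injective and the safe set is bounded, so only exponentially few trajectories can accumulate a violation of fixed size.

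\subsection*{Related Work}
Topological obstructions to continuous feedback go back to Brockett \cite{brockett}. They have been studied for safety in \cite{kvalheim,desa} and for reach control in \cite{ornik}. These works give conditions under which a controller cannot exist, and do not measure how much must fail. Discontinuous feedback avoids the obstructions \cite{clss,ancona}. Our preliminary Proposition \ref{pr:max} is a finite version of the extremal aiming construction of Krasovskii and Subbotin \cite{ks}, which also underlies \cite{clss}.

Density functions are due to Rantzer \cite{rantzer}, who also observed that suitable powers of a Lyapunov function are densities. The convex parametrization of controllers by densities is from \cite{rantzer,ppr}, and the blending of controllers by adding their densities is from \cite{blend}. Prajna and Rantzer \cite{pr} proved direct and converse theorems for verifying reachability of a given vector field. We use these ideas. The new step is that high powers of finitely many \emph{local} certificates, obtained from open-loop solutions alone, add up to a global density with an exponentially small defect, and that this has a sum-of-squares proof of linear degree.

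The closest synthesis methods are those of Majumdar et al. \cite{majumdar} and of Korda, Henrion and Jones \cite{khj16}. The latter obtain rational controllers from polynomial densities and prove convergence for a discounted problem, under additional assumptions and without a rate. The rates known for moment and sum-of-squares hierarchies in control are doubly logarithmic \cite{khj17} or polynomial \cite{schlosser}. They concern optimal values, which are a different quantity from the risk of a synthesized controller.

For stochastic systems, Xue \cite{xue2026} gives converse barrier theorems for verifying a given equation. Pradhan and Y\"uksel \cite{pradhan} show that Lipschitz policies are nearly optimal for a fixed nondegenerate diffusion. Neither work relates the risk to the gain and the noise level. Our deterministic lower bound is elementary, and is in the spirit of the analysis of metastable circuits \cite{marino,lamport}. The scale $\log(1/\epsilon)$ is familiar from exit times near an unstable equilibrium \cite{kifer}.

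Section \ref{sec:det} treats deterministic systems and Section \ref{sec:sto} stochastic ones. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes. Proofs are in the Appendix.

We write vectors in boldface, $\|\cdot\|$ for the Euclidean norm and $\vol$ for Lebesgue measure. For a set $\mathcal{A}$, the symbols $\overline{\mathcal{A}}$, $\partial\mathcal{A}$ and $\mathcal{A}^{\mu}$ denote its closure, boundary and open $\mu$-neighbourhood. The letters $c$ and $C$ denote positive constants that may change from line to line. They depend on the system and the task, but never on $L$, $N$, $d$ or $\epsilon$.

\section{Reach-avoid Controllers Synthesis for Deterministic Systems}
\label{sec:det}

\subsection{Preliminaries}
We study the system
\begin{equation}
\label{eq:ode}
\dot{\x}=\F_{\uu}(\x):=\bm{f}(\x)+\bm{g}(\x)\uu,\qquad \x\in\R^n,\quad \uu\in\Us\subset\R^m .
\end{equation}
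A task consists of a safe set $\Cs$, a target set $\Xr$, an initial set $\Xo$, a running cost $\ell(\x,\uu)$ and a budget $B>0$.

\begin{assumption}
\label{as:data}
\begin{enumerate}
\item $\Us$ is nonempty, compact and convex.
\item $\Cs$ is bounded and open, $\Xr$ is open, and $\Xo\subset\Cs$ is nonempty and compact.
\item $\bm{f}$ and $\bm{g}$ are $C^2$, and are bounded together with their first two derivatives.
\item $\ell$ is Lipschitz, is convex in $\uu$, and satisfies $0<\ell_{\min}\le\ell\le\ell_{\max}<\infty$.
\end{enumerate}
\end{assumption}

Only the data near $\overline{\Cs}$ matter, so the global bounds can be arranged by a cut-off. We fix a closed ball $\Bs\supset\Cs^{2}$ and a dense sequence $\bm{b}_1,\bm{b}_2,\ldots$ in $\Us$. We put $T=B/\ell_{\min}$, and let $\Lambda$ be a Lipschitz constant of $\F_{\uu}(\x)$ and of $\ell(\x,\uu)$ in each of the arguments $\x$ and $\uu$.

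\begin{definition}[Reach-avoid Controllers]
A trajectory $\x(\cdot)$ with input $\uu(\cdot)$ \emph{succeeds} if there is $t\ge0$ such that
\[
\x(t)\in\Xr,\qquad \x([0,t])\subset\Cs,\qquad S(t):=\int_0^t\ell(\x(s),\uu(s))\,ds<B .
\]
Such a $t$ is smaller than $T$. Otherwise the trajectory \emph{fails}. A \emph{controller} is a locally Lipschitz map $\uu:\R^n\to\Us$, and its \emph{gain} is its Lipschitz constant. It is a \emph{reach-avoid controller} if its closed-loop trajectory succeeds from every point of $\Xo$. Its \emph{risk} $R(\uu)$ is the volume of the compact set of points of $\Xo$ from which that trajectory fails.
\end{definition}

\begin{assumption}
\label{as:solv}
From each point of $\Xo$, some measurable $\Us$-valued open-loop input produces a successful trajectory.
\end{assumption}

\begin{remark}
Assumption \ref{as:solv} is necessary for a control law of any kind to succeed on all of $\Xo$. The choice $\ell=1$ makes $B$ a deadline. The choice $\ell=\ell_{\min}+\|\uu-\bm{k}(\x)\|^2$ limits the modification of a nominal controller $\bm{k}$. Here this modification is measured along trajectories, whereas \cite{xue2023} integrates it over $\Cs$. If no budget is prescribed and each point of $\Xo$ can be steered safely to $\Xr$, then by compactness Assumption \ref{as:solv} holds for some $B$. Our upper bounds therefore cover that case too.
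\end{remark}

\begin{problem}
Estimate $\mathcal{R}(L)$, the infimum of $R(\uu)$ over controllers of gain at most $L$, and $\mathcal{R}_{\rm pol}(d)$, the infimum over controllers that agree on $\Bs$ with a polynomial map of degree at most $d$. Synthesize controllers of small risk by convex optimization.
\end{problem}

The next two notions are needed only for lower bounds.

\begin{definition}
\label{def:obs}
The task is \emph{obstructed} if, for some $\mu>0$, there is no reach-avoid controller for the \emph{$\mu$-relaxed task}, in which $\Cs,\Xr,B$ are replaced by $\Cs^{\mu},\Xr^{\mu},B+\mu$. The set $\Xo$ is \emph{thick} if $\vol(\Xo\cap\{\x\}^{r})\ge cr^{n}$ for all $\x\in\Xo$ and $0<r\le1$.
\end{definition}

Convex bodies and closures of bounded Lipschitz domains are thick.

\subsection{Reach-avoid Controllers Synthesis}

\subsubsection{Control Guidance-density Functions}
We begin with a certificate whose slack bounds the risk.

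\begin{definition}
Let $\uu$ be a controller that is $C^1$ near $\overline{\Cs}$. A function $\rho\in C^1(\R^n)$ is a \emph{control guidance-density function} for $\uu$, with rate $\lambda>0$ and slack $\delta>0$, if
\begin{equation}
\label{eq:dens}
\begin{cases}
\dv(\rho\F_{\uu})(\x)-\lambda\,\ell(\x,\uu(\x))\,\rho(\x)\ge-\delta, & \forall\x\in\Cs\setminus\Xr,\\
\rho(\x)\ge1, & \forall\x\in\Xo,\\
\rho(\x)\le0, & \forall\x\in\partial\Cs,\\
\rho(\x)\le\delta e^{\lambda B}, & \forall\x\in\Cs .
\end{cases}
\end{equation}
\end{definition}

\begin{theorem}
\label{th:sound}
Under Assumption \ref{as:data}, constraint \eqref{eq:dens} implies
\[
R(\uu)\le C_0(1+\lambda)\delta,\qquad C_0=2T\vol(\Cs)\,(1+\ell_{\max}+\ell_{\max}/B).
\]
\end{theorem}

\begin{remark}
Take $\rho=h^{\lambda}$, $\ell=\alpha$ and no slack. Where $h>0$, the first line of \eqref{eq:dens} reads
\[
\nabla h\cdot\F_{\uu}+\lambda^{-1}h\dv\F_{\uu}\ge\alpha h .
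\]
Without the divergence term, this is the exponential guidance-barrier condition of \cite{xue2023}. That term remains of order one when the gain is of order $\lambda$.
\end{remark}

\subsubsection{The Law between Gain and Risk}
Finitely many open-loop solutions yield a nonsmooth guidance-barrier function.

\begin{proposition}
\label{pr:max}
Under Assumptions \ref{as:data} and \ref{as:solv}, there are smooth functions $v_1,\ldots,v_M$, equal to $-1$ outside a compact set, and inputs $\bm{a}_1,\ldots,\bm{a}_M$ from the sequence $(\bm{b}_j)$, such that $v=\max_iv_i$ satisfies:
\begin{enumerate}
\item $v>0$ on $\Xo$, $v<0$ outside $\Cs$, and $v<B$ everywhere;
\item if $\x\notin\Xr$ and $v_i(\x)=v(\x)\ge0$, then $\nabla v_i(\x)\cdot\F_{\bm{a}_i}(\x)>\ell(\x,\bm{a}_i)$.
\end{enumerate}
\end{proposition}

Fix such a family. Put $\eta=\min_{\Xo}v>0$ and $\mathcal{K}=\{v\ge0\}\setminus\Xr$, which is a compact subset of $\Cs$. For real $N\ge1$ define
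\begin{equation}
\label{eq:ctrl}
\pi_i=\frac{e^{Nv_i}}{\sum_je^{Nv_j}},\qquad \uu_N=\sum_{i=1}^M\pi_i\bm{a}_i,\qquad V_N=\frac1N\log\sum_{i=1}^Me^{Nv_i}.
\end{equation}
The number of terms in $\uu_N$ does not depend on $N$. The function $V_N$ may decrease along the closed loop where several $v_i$ are nearly maximal, but the loss is always compensated by expansion of volume.

\begin{proposition}
\label{pr:key}
The map $\uu_N$ is a smooth controller of gain at most $CN$. There is $\kappa>0$ such that, for all large $N$,
\begin{equation}
\label{eq:key}
\nabla V_N\cdot\F_{\uu_N}+\frac1N\dv\F_{\uu_N}\ge\ell(\cdot,\uu_N)+\kappa\qquad\text{on }\mathcal{K}.
\end{equation}
\end{proposition}

\begin{theorem}
\label{th:gain}
Under Assumptions \ref{as:data} and \ref{as:solv}, the following hold for all large $L$ and $d$.
\begin{enumerate}
\item $\mathcal{R}(L)\le e^{-cL}$ and $\mathcal{R}_{\rm pol}(d)\le e^{-cd}$. The first bound is achieved by $\uu_N$ with $N$ proportional to $L$.
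\item If the task is obstructed and $\Xo$ is thick, then $\mathcal{R}(L)\ge e^{-CL}$ and $\mathcal{R}_{\rm pol}(d)\ge e^{-Cd}$.
\end{enumerate}
\end{theorem}

\begin{remark}
For thick $\Xo$, Theorem \ref{th:gain} is a dichotomy up to one borderline case. Let $\mu^*$ be the infimum of those $\mu>0$ for which the $\mu$-relaxed task has a reach-avoid controller. For $\mu>\mu^*$, the optimal risk of the $\mu$-relaxed task is zero for large $L$. For $\mu<\mu^*$, that task is obstructed and its optimal risk is $e^{-\Theta(L)}$.
\end{remark}

\subsubsection{Synthesis by Semidefinite Programming}
The controller \eqref{eq:ctrl} uses open-loop solutions. For polynomial data they need not be known.

\begin{assumption}
\label{as:poly}
On $\Bs$, the maps $\bm{f}$, $\bm{g}$ and $\ell(\cdot,\bm{b}_j)$, $j\ge1$, are polynomial. Moreover $\Cs=\{h>0\}$, $\Xr=\{h_r<0\}$ and $\Xo=\{h_0\ge0\}$ for polynomials $h,h_r,h_0$.
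\end{assumption}

Write $\Bs=\{h_{\Bs}\ge0\}$ with $h_{\Bs}$ the usual quadratic. Let $Q(q_1,\ldots,q_k)$ be the set of polynomials $t_0+\sum_jt_jq_j$ in which all $t_j$ are sums of squares. Let $Q_d(q_1,\ldots,q_k)$ be the subset in which every summand has degree at most $d$. For fixed $d$ and $\lambda$, consider the program
\begin{equation}
\label{eq:sdp}
\begin{split}
&\min_{s_1,\ldots,s_d,\,\delta}\ \delta\\
\text{s.t. }&\sum_{j=1}^d\big[\dv(hs_j\F_{\bm{b}_j})-\lambda\,\ell(\cdot,\bm{b}_j)\,hs_j\big]+\delta\in Q_d(h_{\Bs},h,h_r),\\
&\rho-1\in Q_d(h_{\Bs},h_0),\\
&\delta e^{\lambda B}-\rho\in Q_d(h_{\Bs},h),\\
&s_1-2^{-d},\ s_2,\ldots,s_d\text{ are sums of squares of degree at most }d,
\end{split}
\end{equation}
where $\rho=h\sum_js_j$. The unknowns enter affinely, so \eqref{eq:sdp} is a semidefinite program. The constant $2^{-d}$ keeps $\sum_js_j$ positive.

\begin{theorem}
\label{th:sdp}
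Let Assumptions \ref{as:data} and \ref{as:poly} hold.
\begin{enumerate}
\item For every feasible point of \eqref{eq:sdp}, $\uu=\sum_js_j\bm{b}_j/\sum_js_j$ is a smooth controller with $R(\uu)\le C_0(1+\lambda)\delta$.
\item If Assumption \ref{as:solv} holds, then for every large $d$ there is $\lambda\in\{1,\ldots,d\}$ for which \eqref{eq:sdp} has a feasible point with $C_0(1+\lambda)\delta\le e^{-cd}$.
\end{enumerate}
\end{theorem}

Thus $d$ independent semidefinite programs suffice at degree $d$, with no initial guess and no alternation. Their controllers are rational, so the lower bound on $\mathcal{R}_{\rm pol}(d)$ does not apply to them.

\section{Reach-avoid Controllers Synthesis for Stochastic Systems}
\label{sec:sto}

\subsection{Preliminaries}
We now add noise of intensity $\epsilon>0$ to system \eqref{eq:ode}:
\begin{equation}
\label{eq:sde}
d\X_t=\F_{\uu}(\X_t)\,dt+\epsilon\,\bm{\sigma}(\X_t)\,d\bm{W}_t .
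\end{equation}
Here $\bm{W}$ is a $k$-dimensional Wiener process, and $\bm{\sigma}:\R^n\to\R^{n\times k}$ is $C^2$ and bounded together with its first two derivatives. Success and failure are defined path by path as before. Let $P^{\uu}_\epsilon(\x)$ be the probability of failure when $\X_0=\x$. Assumption \ref{as:solv} and the word ``obstructed'' continue to refer to the deterministic system.

\begin{problem}
Estimate the best guarantee that a controller of gain at most $L$ can give at all initial states simultaneously,
\[
\mathcal{P}(L,\epsilon)=\inf_{\text{gain of }\uu\,\le L}\ \sup_{\x\in\Xo}P^{\uu}_\epsilon(\x).
\]
\end{problem}

\subsection{Reach-avoid Controllers Synthesis}

\subsubsection{Arbitrary Noise}
The controller \eqref{eq:ctrl} depends on neither $\bm{\sigma}$ nor $\epsilon$. Its guarantee persists under small noise of any rank.

\begin{theorem}
\label{th:avg}
Under Assumptions \ref{as:data} and \ref{as:solv}, there are $N_0$ and $\epsilon_0>0$ such that, for all $N\ge N_0$ and $0<\epsilon\le\epsilon_0$,
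\[
\int_{\Xo}P^{\uu_N}_\epsilon(\x)\,d\x\le e^{-cN}+e^{-c/\epsilon^2}.
\]
\end{theorem}

\subsubsection{Nondegenerate Noise}
Nondegenerate noise moves the state off an exponentially small set, and the guarantee then holds at every initial state.

\begin{theorem}
\label{th:worst}
Let Assumptions \ref{as:data} and \ref{as:solv} hold, and let $\bm{\sigma}\bm{\sigma}^{\top}$ be positive definite on $\overline{\Cs}$. There are $L_0$ and $\epsilon_0>0$ such that the following hold for $L\ge L_0$ and $0<\epsilon\le\epsilon_0$.
\begin{enumerate}
\item $\mathcal{P}(L,\epsilon)\le\epsilon^{-n}e^{-cL}+e^{-c/\epsilon^2}$. This is achieved by $\uu_N$ with $N$ proportional to $L$.
\item If the task is obstructed, then
\[
\mathcal{P}(L,\epsilon)\ge\max\big\{1-\epsilon e^{CL},\ e^{-C\min\{L,\epsilon^{-2}\}}\big\}.
\]
\end{enumerate}
\end{theorem}

For an obstructed task and small $\epsilon$, the two parts combine into three regimes:
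\begin{equation}
\label{eq:regimes}
\begin{cases}
\mathcal{P}(L,\epsilon)\ge1-\sqrt{\epsilon}, & L\le c\log(1/\epsilon),\\
\mathcal{P}(L,\epsilon)=e^{-\Theta(L)}, & C\log(1/\epsilon)\le L\le\epsilon^{-2},\\
\mathcal{P}(L,\epsilon)=e^{-\Theta(\epsilon^{-2})}, & L\ge\epsilon^{-2}.
\end{cases}
\end{equation}
In particular, a guarantee of the kind required in \cite{xue2023}, namely a prescribed success probability $p\in(0,1)$ from every point of $\Xo$, needs a gain of order exactly $\log(1/\epsilon)$ as $\epsilon\to0$.

\section{Examples}
\label{sec:ex}

\subsection{Deterministic Case}
\begin{example}
\label{ex:obs}
A vehicle with state $(s,\y)\in\R\times\R^m$ obeys $\dot s=1$ and $\dot{\y}=\uu$, with $\|\uu\|\le1$. Let
\[
\Cs=\big((-2,6)\times\{\|\y\|<20\}\big)\setminus\big([2,3]\times\{\|\y\|\le1\}\big),
\]
$\Xr=\{s>4\}$, $\Xo=[-1,0]\times\{\|\y\|\le5\}$, $\ell=1$ and $B=6$. Moving $\y$ radially outward at unit speed succeeds from every point of $\Xo$. Under any controller, however, the trajectory through the centre $(2.5,\bm{0})$ of the obstacle comes from $\Xo$. The task is therefore obstructed, with $\mu=1/2$, and has no reach-avoid controller even without a budget. None of the deterministic conditions of \cite{xue2023} can certify it.

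Here the optimal risk can be found up to a constant factor. Let $L\ge1$, let $\omega_m$ be the volume of the unit ball in $\R^m$, and put
\[
H(L)=\omega_mL^{-m}\int_{-1}^0e^{-mL(1-s_0)}\,ds_0 .
\]
Every state $(1+1/L,\y)$ with $\|\y\|\le1/L$ hits the obstacle. The preimages of these states on a slice $\{s=s_0\}$, $-1\le s_0\le0$, lie in $\Xo$. For a controller of gain at most $L$, the flow between the two slices is $e^{L(1-s_0)+1}$-Lipschitz. Hence $\mathcal{R}(L)\ge e^{-m}H(L)$. Conversely, let $\uu$ be the projection of $L\y$ onto the unit ball. It succeeds whenever $\|\y\|\ge1/L$ at $s=1$, so it can fail only if $\|\y(0)\|<L^{-1}e^{-L(1-s_0)}$. Hence $\mathcal{R}(L)\le H(L)$, and
\[
\mathcal{R}(L)=\Theta\big(L^{-m-1}e^{-mL}\big).
\]
\end{example}

\begin{example}
The lower bounds need the budget in general. Let $\dot x=x+u$, $|u|\le1$, $\Cs=(-4,4)$, $\Xr=\{|x|>3\}$, $\Xo=[-2,2]$ and $\ell=1$. Every controller has an equilibrium in $[-1,1]$. For each deadline $B>\log4$, Theorem \ref{th:gain} gives $\mathcal{R}(L)=e^{-\Theta(L)}$. Without a deadline, the controller $u=0$ fails only at the origin.
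\end{example}

\subsection{Stochastic Case}
\begin{example}
Add noise to Example \ref{ex:obs}. If $\bm{\sigma}$ is the identity matrix, then \eqref{eq:regimes} holds. If the noise acts on a single coordinate, as in the stochastic example of \cite{xue2023}, then Theorem \ref{th:avg} applies. If $\bm{\sigma}=0$, then $\mathcal{P}(L,\epsilon)=1$ for all $L$, so Theorem \ref{th:worst} needs some hypothesis on the noise.
\end{example}

\section{Conclusion}
\label{sec:con}
For control-affine systems with a compact convex input set, open-loop solvability on a compact initial set is enough for smooth static feedback to achieve a failure volume exponentially small in its gain. For obstructed tasks with thick initial sets, no faster decay is possible. For polynomial data, semidefinite programs certify a failure volume exponentially small in their degree. Under small nondegenerate noise, obstructed tasks obey the law \eqref{eq:regimes}. We have identified the constant in the exponent only in Example \ref{ex:obs}, and have not studied the numerical conditioning of \eqref{eq:sdp}. These questions remain open, as does a version of Theorem \ref{th:worst} for degenerate noise.

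\begin{thebibliography}{99}
\bibitem{xue2023} B.~Xue. Reach-avoid controllers synthesis for safety critical systems. arXiv:2302.14565, 2023.
\bibitem{brockett} R.~W. Brockett. Asymptotic stability and feedback stabilization. In \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
\bibitem{kvalheim} M.~D. Kvalheim and D.~E. Koditschek. Necessary conditions for feedback stabilization and safety. arXiv:2106.00215, 2021.
\bibitem{desa} M.~de Sa and A.~D. Ames. Topological obstructions to the existence of control barrier functions. arXiv:2603.18422, 2026.
\bibitem{ornik} M.~Ornik and M.~E. Broucke. Characterization of a topological obstruction to reach control by continuous state feedback. \emph{Math. Control Signals Systems}, 29, 2017.
\bibitem{clss} F.~H. Clarke, Y.~S. Ledyaev, E.~D. Sontag, and A.~I. Subbotin. Asymptotic controllability implies feedback stabilization. \emph{IEEE Trans. Automat. Control}, 42(10), 1997.
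\bibitem{ancona} F.~Ancona and A.~Bressan. Patchy vector fields and asymptotic stabilization. \emph{ESAIM Control Optim. Calc. Var.}, 4, 1999.
\bibitem{ks} N.~N. Krasovskii and A.~I. Subbotin. \emph{Game-Theoretical Control Problems}. Springer, 1988.
\bibitem{rantzer} A.~Rantzer. A dual to Lyapunov's stability theorem. \emph{Systems Control Lett.}, 42(3), 2001.
\bibitem{ppr} S.~Prajna, P.~A. Parrilo, and A.~Rantzer. Nonlinear control synthesis by convex optimization. \emph{IEEE Trans. Automat. Control}, 49(2), 2004.
\bibitem{blend} A.~Rantzer and F.~Ceragioli. Smooth blending of nonlinear controllers using density functions. In \emph{European Control Conference}, 2001.
\bibitem{pr} S.~Prajna and A.~Rantzer. Convex programs for temporal verification of nonlinear dynamical systems. \emph{SIAM J. Control Optim.}, 46(3), 2007.
\bibitem{majumdar} A.~Majumdar, R.~Vasudevan, M.~M. Tobenkin, and R.~Tedrake. Convex optimization of nonlinear feedback controllers via occupation measures. \emph{Int. J. Robotics Research}, 33(9), 2014.
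\bibitem{khj16} M.~Korda, D.~Henrion, and C.~N. Jones. Controller design and value function approximation for nonlinear dynamical systems. \emph{Automatica}, 67, 2016.
\bibitem{khj17} M.~Korda, D.~Henrion, and C.~N. Jones. Convergence rates of moment-sum-of-squares hierarchies for optimal control problems. \emph{Systems Control Lett.}, 100, 2017.
\bibitem{schlosser} C.~Schlosser, M.~Tacchi, and A.~Lazarev. Convergence rates for the moment-SoS hierarchy. arXiv:2402.00436, 2024.
\bibitem{xue2026} B.~Xue. Sufficient and necessary smooth barrier-like conditions for continuous-time stochastic reach-avoid verification. arXiv:2609.23981, 2026.
\bibitem{pradhan} S.~Pradhan and S.~Y\"uksel. Near optimality of Lipschitz and smooth policies in controlled diffusions. arXiv:2405.16223, 2024.
\bibitem{marino} L.~R. Marino. General theory of metastable operation. \emph{IEEE Trans. Comput.}, C-30(2), 1981.
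\bibitem{lamport} L.~Lamport. Buridan's principle. \emph{Found. Phys.}, 42, 2012.
\bibitem{kifer} Y.~Kifer. The exit problem for small random perturbations of dynamical systems with a hyperbolic fixed point. \emph{Israel J. Math.}, 40, 1981.
\bibitem{bbl} T.~Bagby, L.~Bos, and N.~Levenberg. Multivariate simultaneous approximation. \emph{Constr. Approx.}, 18, 2002.
\bibitem{putinar} M.~Putinar. Positive polynomials on compact semi-algebraic sets. \emph{Indiana Univ. Math. J.}, 42(3), 1993.
\bibitem{kunita} H.~Kunita. \emph{Stochastic Flows and Stochastic Differential Equations}. Cambridge University Press, 1990.
\bibitem{friedman} A.~Friedman. \emph{Stochastic Differential Equations and Applications}, vol.~1. Academic Press, 1975.
\end{thebibliography}

\section{Appendix}
We abbreviate $\F_i=\F_{\bm{a}_i}$ and $\ell_i=\ell(\cdot,\bm{a}_i)$.

\medskip
\textbf{The proof of Theorem \ref{th:sound}:}
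\begin{proof}
Let $\bm{\phi}_t$ be the closed-loop flow and let $\x\in\Xo$ be a failing state. Let $\tau\le T$ be the first time at which $\bm{\phi}_t(\x)\in\partial\Cs$ or $S(t)=B$. Since $\x$ fails, $\bm{\phi}_t(\x)\in\Cs\setminus\Xr$ for $t<\tau$. Put
\[
J_t=\det\nabla\bm{\phi}_t(\x),\qquad A(\x)=\int_0^\tau J_t\,dt .
\]
By Liouville's formula and \eqref{eq:dens}, $\psi(t)=\rho(\bm{\phi}_t(\x))J_t$ satisfies $\dot\psi\ge\lambda\dot S\psi-\delta J_t$ and $\psi(0)\ge1$. Hence
\[
e^{-\lambda S(t)}\psi(t)\ge1-\delta A(\x),\qquad 0\le t\le\tau .
\]
Suppose that $\delta A(\x)<1/2$. Then $\psi(\tau)>0$, so $\bm{\phi}_\tau(\x)\notin\partial\Cs$ and $S(\tau)=B$. The last line of \eqref{eq:dens} gives $J_t\ge e^{-\lambda(B-S(t))}/(2\delta)$. Using $\dot S\le\ell_{\max}$ and $1-e^{-z}\ge z/(1+z)$, we obtain
\[
A(\x)\ge\frac{1-e^{-\lambda B}}{2\delta\ell_{\max}\lambda}\ge\frac{1}{2\delta\ell_{\max}(\lambda+1/B)} .
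\]
In either case, then, $1/A(\x)\le2\delta(1+\lambda)(1+\ell_{\max}+\ell_{\max}/B)$.

For each $t$, the flow maps the failing states with $\tau>t$ injectively into $\Cs$. The integral of $J_t$ over them is thus at most $\vol(\Cs)$. The integral of $A$ over all failing states is therefore at most $T\vol(\Cs)$, and the bound follows.
\end{proof}

\textbf{The proof of Proposition \ref{pr:max}:}
\begin{proof}
Fix $\x_0\in\Xo$. Success persists under small $L^1$ changes of the input. So there is a right-continuous piecewise constant input $\bm{a}(t)$ on some $[0,t_*]$, $t_*>0$, with values among the $\bm{b}_j$, whose trajectory $\y$ from $\x_0$ stays in $\Cs$ and has $\y(t_*)\in\Xr$ and $S(t_*)<B$. Choose $\gamma>0$ with $\gamma+\gamma t_*+S(t_*)<B$, and set
\[
\varphi(t,\x)=\gamma+\gamma t+S(t)-Ae^{-2\Lambda t}\|\x-\y(t)\|^2 ,\qquad A>0.
\]
Then $\varphi<B$. Also, $\varphi(t,\x)\ge0$ implies $\|\x-\y(t)\|\le r:=e^{\Lambda t_*}\sqrt{B/A}$. Take $A$ so large that $\Lambda r\le\gamma/2$, that the closed $r$-balls about all the $\y(t)$ lie in $\Cs$, and that the one about $\y(t_*)$ lies in $\Xr$. Wherever $\varphi\ge0$ and $t<t_*$, with $\bm{a}=\bm{a}(t)$ and $\partial_t$ the right derivative,
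\begin{equation}
\label{eq:aim}
\begin{split}
\partial_t\varphi+\nabla\varphi\cdot\F_{\bm{a}}(\x)
&=\gamma+\ell(\y,\bm{a})+2Ae^{-2\Lambda t}\big[\Lambda\|\x-\y\|^2-(\x-\y)\cdot(\F_{\bm{a}}(\x)-\F_{\bm{a}}(\y))\big]\\
&\ge\ell(\x,\bm{a})+\gamma/2 .
\end{split}
\end{equation}

Choose a partition $0=t_0<\cdots<t_K=t_*$ that contains the switching times. Make it so fine that, for all $\x\in\overline{\Cs}$, the function $\partial_t\varphi(\cdot,\x)$ oscillates by less than $\gamma/2$ on each $[t_j,t_{j+1})$. Attach to $\x_0$ the functions $\varphi(t_j,\cdot)$ with the inputs $\bm{a}(t_j)$, $0\le j\le K$.

Suppose that $\x\notin\Xr$, and that $\varphi(t_j,\x)\ge0$ is maximal in this family. Then $\x\in\Cs$, $j<K$ and $\varphi(t_{j+1},\x)\le\varphi(t_j,\x)$. By the mean value theorem, $\partial_t\varphi(\cdot,\x)\le0$ somewhere in $(t_j,t_{j+1})$, so $\partial_t\varphi(t_j,\x)<\gamma/2$. Now \eqref{eq:aim} gives
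\[
\nabla\varphi(t_j,\x)\cdot\F_{\bm{a}(t_j)}(\x)>\ell(\x,\bm{a}(t_j)).
\]

Since $\varphi(0,\x_0)=\gamma>0$, finitely many of the open sets $\{\varphi(0,\cdot)>0\}$ cover $\Xo$. The union of the corresponding families has both required properties, because a maximizer in the union is a maximizer in its own family. Finally, replace each function $\varphi$ in the union by $\chi\varphi-(1-\chi)$, where $\chi:\R^n\to[0,1]$ is smooth, compactly supported and equal to one near $\overline{\Cs}$. This preserves both properties.
\end{proof}

\textbf{The proof of Proposition \ref{pr:key}:}
\begin{proof}
The values of $\uu_N$ lie in $\Us$ by convexity. Direct computation gives
\begin{equation}
\label{eq:soft}
\begin{gathered}
v\le V_N\le v+\frac{\log M}{N},\qquad \nabla V_N=\sum_i\pi_i\nabla v_i,\qquad \nabla\pi_i=N\pi_i(\nabla v_i-\nabla V_N),\\
\nabla^2V_N=\sum_i\pi_i\nabla^2v_i+N\sum_i\pi_i(\nabla v_i-\nabla V_N)(\nabla v_i-\nabla V_N)^{\top}.
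\end{gathered}
\end{equation}
Hence $\|\nabla V_N\|\le C$, $\|\nabla\pi_i\|\le CN$ and $\|\nabla^2\pi_i\|\le CN^2$, and the eigenvalues of $\nabla^2V_N$ are at least $-C$. In particular the gain is at most $CN$.

Since the system is affine in the input, $e^{NV_N}\F_{\uu_N}=\sum_ie^{Nv_i}\F_i$. Taking the divergence and dividing by $Ne^{NV_N}$ yields
\begin{equation}
\label{eq:ident}
\nabla V_N\cdot\F_{\uu_N}+\frac1N\dv\F_{\uu_N}=\sum_i\pi_i\Big(\nabla v_i\cdot\F_i+\frac1N\dv\F_i\Big).
\end{equation}
By Proposition \ref{pr:max}, each continuous function $\max\{v-v_i,\ \nabla v_i\cdot\F_i-\ell_i\}$ is positive on the compact set $\mathcal{K}$. Let $2\kappa>0$ be a common lower bound. At a point of $\mathcal{K}$, each index $i$ then has either $\nabla v_i\cdot\F_i\ge\ell_i+2\kappa$ or $\pi_i\le e^{-2\kappa N}$. So the right side of \eqref{eq:ident} is at least
\[
\sum_i\pi_i\ell_i+2\kappa-Ce^{-2\kappa N}-C/N .
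\]
Convexity of $\ell$ gives $\sum_i\pi_i\ell_i\ge\ell(\cdot,\uu_N)$, and \eqref{eq:key} follows for large $N$.
\end{proof}

\textbf{The proof of Theorem \ref{th:gain}:}
\begin{proof}
1) Let $N$ be large, and let $\uu$ be a controller that is $C^1$ near $\overline{\Cs}$ and satisfies
\begin{equation}
\label{eq:near}
\|\uu-\uu_N\|+N^{-1}\|\nabla\uu-\nabla\uu_N\|\le\nu\qquad\text{on }\overline{\Cs}.
\end{equation}
Put $\Xi=\nabla V_N\cdot\F_{\uu}+N^{-1}\dv\F_{\uu}-\ell(\cdot,\uu)$. It differs by at most $C\nu$ from its value for $\uu_N$. By \eqref{eq:key} we can fix $\nu>0$, independently of $N$, so that $\Xi\ge0$ on $\mathcal{K}$. We also have $|\Xi|\le C$ and $|\dv\F_{\uu}|\le CN$ on $\overline{\Cs}$.

Let $\beta=2e^{-N\eta}$ and $\rho=\beta(e^{NV_N}-M)$. Then
\[
\dv(\rho\F_{\uu})-N\ell\rho=\beta Ne^{NV_N}\Xi+\beta M(N\ell-\dv\F_{\uu})\ge-C\beta N\qquad\text{on }\Cs\setminus\Xr,
\]
because each point of this set either lies in $\mathcal{K}$, or has $v<0$ and hence $e^{NV_N}\le M$. Moreover $\rho\ge2-\beta M\ge1$ on $\Xo$, $\rho\le0$ on $\partial\Cs$, and $\rho\le\beta Me^{NB}$. Thus \eqref{eq:dens} holds with $\lambda=N$ and $\delta=C\beta N$. Theorem \ref{th:sound} gives
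\[
R(\uu)\le CN^2e^{-\eta N}.
\]
Taking $\uu=\uu_N$ proves the bound on $\mathcal{R}(L)$.

For polynomial controllers we use the following Jackson theorem \cite{bbl}. If $\phi\in C^2(\R^n)$ is supported in a fixed ball, there is a polynomial $p$ of degree at most $d$ with $|\phi-p|\le Cd^{-2}\|\phi\|_{C^2}$ and $\|\nabla\phi-\nabla p\|\le Cd^{-1}\|\phi\|_{C^2}$ on that ball. Apply it, on a ball containing $\Bs$, to the compactly supported functions $\pi_i-1/M$, with $N=d/K$ for a large constant $K$. This gives approximations $p_i$ of $\pi_i$ for $i<M$. Put $p_M=1-\sum_{i<M}p_i$. On $\Bs$, all $i$ satisfy
\[
|p_i-\pi_i|\le\zeta:=C/K^2,\qquad \|\nabla p_i-\nabla\pi_i\|\le CN/K .
\]
The polynomial map $\uu=\sum_i(p_i+\zeta)\bm{a}_i/(1+M\zeta)$ sends $\Bs$ into $\Us$, and it satisfies \eqref{eq:near} if $K$ is large enough. Composing it with the projection onto $\Bs$ gives a controller, and the bound on $\mathcal{R}_{\rm pol}(d)$ follows.

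2) Let $\uu$ have gain at most $L$, where $L\ge1$. Since the task is obstructed, the closed-loop trajectory $\y$ from some $\x_0\in\Xo$ fails the $\mu$-relaxed task. Put $c_0=\mu/(2+2\Lambda T)$. We claim that
\begin{equation}
\label{eq:tube}
\text{every continuous path $\z$ with }\sup_{t\le T}\|\z(t)-\y(t)\|\le c_0/L\text{ fails, with input }\uu(\z).
\end{equation}
Indeed, suppose that $\z$ succeeds at a time $t<T$. Then $\y([0,t])\subset\Cs^\mu$ and $\y(t)\in\Xr^\mu$. The two costs differ by at most $\Lambda(1+L)Tc_0/L<\mu$. So $\y$ succeeds in the relaxed task, which is a contradiction.

The field $\F_{\uu}$ is $2\Lambda L$-Lipschitz. By Gronwall's inequality and \eqref{eq:tube}, every initial state within $c_0L^{-1}e^{-2\Lambda LT}$ of $\x_0$ fails. Thickness gives $R(\uu)\ge e^{-CL}$.

Finally, let $\uu$ be polynomial of degree at most $d$ on $\Bs$. Let $\Bs'\supset\overline{\Cs}$ be the concentric ball whose radius is smaller by one. Bernstein's inequality says that a polynomial $p$ of degree at most $d$ has $|p'(0)|\le d\max_{[-1,1]}|p|$. Applied along lines, it shows that $\uu$ is $Cd$-Lipschitz on $\Bs'$. Composing $\uu$ with the projection onto $\Bs'$ does not change its risk. Hence $\mathcal{R}_{\rm pol}(d)\ge\mathcal{R}(Cd)$.
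\end{proof}

\textbf{The proof of Theorem \ref{th:sdp}:}
\begin{proof}
1) The denominator of $\uu$ is at least $2^{-d}$, and $\uu$ is a convex combination of points of $\Us$. We have $\rho\F_{\uu}=\sum_jhs_j\F_{\bm{b}_j}$. Convexity of $\ell$ gives $\ell(\cdot,\uu)\rho\le\sum_j\ell(\cdot,\bm{b}_j)hs_j$ on $\Cs$. Also $\rho=0$ on $\partial\Cs$, and the second and third constraints force $\delta>0$. Hence \eqref{eq:dens} holds and Theorem \ref{th:sound} applies.

2) We use Putinar's theorem \cite{putinar}: a polynomial that is positive on $\{h_{\Bs}\ge0,q_1\ge0,\ldots,q_k\ge0\}$ belongs to $Q(h_{\Bs},q_1,\ldots,q_k)$. We apply it only to finitely many polynomials that do not depend on $d$. The dependence on $d$ is carried by the identity
\begin{equation}
\label{eq:amgm}
\Phi_N(a,b):=(N-1)a^N-Na^{N-1}b+b^N=(a-b)^2\sum_{j=0}^{N-2}(j+1)a^jb^{N-2-j}.
\end{equation}
It shows that $\Phi_N(a,b)$ is a sum of squares whenever $a$ and $b$ are squares of polynomials.

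\emph{Fixed data.} Let $\theta=e^{-\eta/2}<1$, $\Theta_B=\theta e^B$ and $w_0=\theta$. For $1\le i\le M$, approximate $\sqrt\theta e^{v_i/2}$ in $C^1(\Bs)$ by a polynomial, and let $w_i$ be its square. If the approximations are close enough, then $\max_{i\ge1}w_i>1$ on $\Xo$, $w_i<\Theta_B$ on $\Bs$, and
\[
\Gamma_i:=h\,(\nabla w_i\cdot\F_i-\ell_iw_i)>0\quad\text{on}\quad\mathcal{A}_i:=\{h_{\Bs}\ge0,\ h_r\ge0,\ w_i\ge w_j\text{ for }0\le j\le M\}.
\]
Indeed, all three statements hold for the functions $\theta e^{v_i}$ by Proposition \ref{pr:max}, and the first two clearly persist. If the third failed along a sequence of approximations, then a limit of the offending points would violate it for $\theta e^{v_i}$.

Choose $\kappa'>0$ with $\Gamma_i>\kappa'w_i$ on $\mathcal{A}_i$ for all $i$. Putinar's theorem gives
\begin{equation}
\label{eq:put}
\Gamma_i=\kappa'w_i+r_i+\sum_{j=0}^Mt_{ij}(w_i-w_j),
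\end{equation}
with $r_i\in Q(h_{\Bs},h_r)$ and sums of squares $t_{ij}$. Choose $K>0$ so large that $K-q\in Q(h_{\Bs})$ for each $q$ in the list
\[
\sum_it_{ij}-\dv(h\F_j)\ \ (1\le j\le M),\qquad \sum_it_{i0},\qquad h,\qquad -\dv(h\F_{\bm{b}_1}),\qquad \ell(\cdot,\bm{b}_1)h .
\]
Here and below, sums over $i$ run from $1$ to $M$. Choose an integer $N_1$ such that the squares $W_i=w_i^{N_1}$ satisfy $q_0:=h\,(\sum_iW_i-M)-1>0$ on $\Xo$. By Putinar's theorem, $q_0,h\in Q(h_{\Bs},h_0)$ and $\Theta_B-w_i\in Q(h_{\Bs})$. Fix all these representations.

\emph{A feasible point.} Write $\bm{a}_i=\bm{b}_{j(i)}$ and let $d\ge\max_ij(i)$. Let $N=kN_1\ge K/\kappa'$ with an integer $k\ge2$. Set $\lambda=N$ and $s_j=\sum_{i:j(i)=j}w_i^N$, and add $2^{-d}$ to $s_1$. Set
\[
\delta=KM\theta^N+K(N+1)2^{-d}.
\]

The polynomial in the first constraint is the sum of the constant $K(M-1)\theta^N\ge0$, the term
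\[
2^{-d}\big[K+\dv(h\F_{\bm{b}_1})+N(K-\ell(\cdot,\bm{b}_1)h)\big]\in Q(h_{\Bs}),
\]
and the term $\Psi=\sum_i[Nw_i^{N-1}\Gamma_i+w_i^N\dv(h\F_i)]+K\theta^N$. Insert \eqref{eq:put} into $\Psi$ and use $Nw_i^{N-1}(w_i-w_j)=w_i^N-w_j^N+\Phi_N(w_i,w_j)$. This gives
\[
\begin{split}
\Psi={}&\sum_iNw_i^{N-1}r_i+\sum_i\sum_{j=0}^Mt_{ij}\big(w_i^N+\Phi_N(w_i,w_j)\big)\\
&+\sum_{j=1}^Mw_j^N\Big(N\kappa'+\dv(h\F_j)-\sum_it_{ij}\Big)+\theta^N\Big(K-\sum_it_{i0}\Big).
\end{split}
\]
Every term lies in $Q(h_{\Bs},h_r)$, because $N\kappa'\ge K$.

For the second constraint, $W_i^k=kW_i-(k-1)+\Phi_k(1,W_i)$ gives
\[
\rho-1=kq_0+(k-1)+h\Big(2^{-d}+M+\sum_i\Phi_k(1,W_i)\Big)\in Q(h_{\Bs},h_0).
\]
For the third constraint, $\delta e^{NB}-\rho$ is a nonnegative constant plus
\[
2^{-d}(K-h)+\sum_i\Big[(K-h)w_i^N+K(\Theta_B-w_i)\sum_{j=0}^{N-1}\Theta_B^{\,j}w_i^{N-1-j}\Big]\in Q(h_{\Bs}).
\]

\emph{Degrees.} The polynomials $s_j$ and all summands in these representations have degree at most $D(N+1)$, where $D\ge1$ does not depend on $N$ or $d$. For large $d$, take the largest multiple $N$ of $N_1$ with $D(N+1)\le d$. The point above is then feasible, and $cd\le N\le d$. Hence $C_0(1+\lambda)\delta\le e^{-cd}$ for a smaller $c$.
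\end{proof}

\textbf{The proof of Theorem \ref{th:avg}:}
\begin{proof}
Write $\F=\F_{\uu_N}$ and let $\X_0=\x\in\Xo$. Let $\tau\le T$ be the first time at which $v(\X_t)=0$ or $S(t)=B$. The path stays in $\Cs$ on $[0,\tau]$, and in both cases $v(\X_\tau)\le S(\tau)$. Put
\[
I_t=\exp\int_0^t\dv\F(\X_s)\,ds,\qquad Z_t=\int_0^t\nabla V_N(\X_s)^{\top}\bm{\sigma}(\X_s)\,d\bm{W}_s .
\]

\emph{Failure forces expansion or large noise.} On a failing path, $\X_t\in\mathcal{K}$ for all $t<\tau$. The eigenvalues of $\nabla^2V_N$ are bounded below uniformly in $N$, by \eqref{eq:soft}. Hence $\frac{\epsilon^2}{2}\tr(\bm{\sigma}^{\top}\nabla^2V_N\bm{\sigma})\ge-\kappa$ for all $\epsilon\le\epsilon_0$, with $\epsilon_0\le1$ independent of $N$. It\^o's formula and \eqref{eq:key} give, almost surely on the failure event,
\[
V_N(\X_\tau)+N^{-1}\log I_\tau\ge V_N(\x)+S(\tau)+\epsilon Z_\tau .
\]
Since $V_N(\x)\ge\eta$ and $V_N(\X_\tau)\le S(\tau)+N^{-1}\log M$, failure implies
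\begin{equation}
\label{eq:alt}
\epsilon Z_\tau\le-\eta/2\qquad\text{or}\qquad I_\tau\ge e^{N\eta/2}/M .
\end{equation}
The quadratic variation of $Z$ on $[0,T]$ is at most $C$. By the exponential martingale inequality, the first event has probability at most $e^{-c/\epsilon^2}$.

\emph{Expansion is rare.} An It\^o equation whose coefficients are $C^2$ with bounded derivatives generates a flow of $C^1$ diffeomorphisms $\x\mapsto\X_t(\x)$, and the derivative of the flow solves the linearized equation \cite[Chapter~4]{kunita}. Its Jacobian determinant is therefore $J_t=I_tG_t$, where
\[
\log G_t=\sum_{j=1}^k\Big(\epsilon\int_0^t\dv\bm{\sigma}_j(\X_s)\,dW^j_s-\frac{\epsilon^2}{2}\int_0^t\tr\big((\nabla\bm{\sigma}_j)^2\big)(\X_s)\,ds\Big)
\]
and $\bm{\sigma}_j$ are the columns of $\bm{\sigma}$. The integrands are bounded, so $\E[G_t^{-1}]\le C$ for $t\le T$. Injectivity gives $\int J_t1_{\{\X_t\in\Cs\}}\,d\x\le\vol(\Cs)$ almost surely. By the Cauchy--Schwarz inequality,
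\[
\int_{\Xo}\E\big[I_t^{1/2}1_{\{t<\tau\}}\big]\,d\x\le\vol(\Cs)^{1/2}\Big(\int_{\Xo}\E[G_t^{-1}]\,d\x\Big)^{1/2}\le C .
\]
Since $|\dv\F|\le CN$, we have $I_\tau^{1/2}\le1+CN\int_0^\tau I_t^{1/2}dt$. Hence $\int_{\Xo}\E[I_\tau^{1/2}]\,d\x\le CN$. By Markov's inequality, the probability of the second event in \eqref{eq:alt} has integral at most $CNe^{-N\eta/4}$ over $\Xo$. Adjusting $c$, $N_0$ and $\epsilon_0$ completes the proof.
\end{proof}

\textbf{The proof of Theorem \ref{th:worst}:}
\begin{proof}
Failure probabilities do not depend on the values of $\bm{\sigma}$ outside $\overline{\Cs}$. Replace $\bm{\sigma}$ by the block matrix $(\chi\bm{\sigma},(1-\chi)\mathrm{Id})$, where $\chi$ is a cut-off equal to one near $\overline{\Cs}$ and supported where $\bm{\sigma}\bm{\sigma}^{\top}$ is positive definite. We may thus assume that the eigenvalues of $\bm{\sigma}\bm{\sigma}^{\top}$ lie in some $[\alpha_0,\alpha_1]\subset(0,\infty)$ on all of $\R^n$.

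1) Let $\mathcal{X}_1=\{v\ge\eta/2\}$, which is a compact neighbourhood of $\Xo$ in $\Cs$. Choose $B_1\in(\max v,B)$. The family $(v_i,\bm{a}_i)$ has the properties in Proposition \ref{pr:max} also for the initial set $\mathcal{X}_1$ and the budget $B_1$. The proof of Theorem \ref{th:avg} used Assumption \ref{as:solv} only through these properties. Let $q$ be the failure probability of $\uu_N$ for the budget $B_1$ on $\mathcal{X}_1$, extended by zero. Then $\int q\le e^{-cN}+e^{-c/\epsilon^2}$.

Let $t_0=\epsilon^2$, with $\epsilon$ so small that $\ell_{\max}t_0<B-B_1$. For $\x\in\Xo$, the Markov property gives
\[
P^{\uu_N}_\epsilon(\x)\le\mathbb{P}(\X\text{ leaves }\mathcal{X}_1\text{ by time }t_0)+\E[q(\X_{t_0})].
\]
The drift is bounded uniformly in $N$. So for small $\epsilon$, the exponential martingale inequality bounds the first term by $Ce^{-c/\epsilon^4}$.

For the second term, write $\F_{\uu_N}=\bm{\sigma}\bm{\vartheta}$ with $\bm{\vartheta}=\bm{\sigma}^{\top}(\bm{\sigma}\bm{\sigma}^{\top})^{-1}\F_{\uu_N}$, which is bounded uniformly in $N$. By Girsanov's theorem, the law of $\X$ on $[0,t_0]$ has a density with respect to the law of the driftless equation. The second moment of this density is at most $\exp(t_0\epsilon^{-2}\sup\|\bm{\vartheta}\|^2)\le C$. The driftless solution at time $t_0$ has the law of $\bm{Y}_{\epsilon^4}$, where $d\bm{Y}=\bm{\sigma}(\bm{Y})d\bm{W}$ and $\bm{Y}_0=\x$. A uniformly elliptic diffusion with bounded Lipschitz coefficients has transition density at most $Ct^{-n/2}$ for $t\le1$ \cite[Chapter~6]{friedman}. Since $q^2\le q$, the Cauchy--Schwarz inequality yields
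\[
\E[q(\X_{t_0})]\le C\,\E[q(\bm{Y}_{\epsilon^4})]^{1/2}\le C\epsilon^{-n}\big(e^{-cN}+e^{-c/\epsilon^2}\big)^{1/2}.
\]
The gain of $\uu_N$ is at most $CN$, so the claim follows after adjusting $c$, $L_0$ and $\epsilon_0$.

2) Let $\uu$ have gain at most $L$, where $L\ge1$. Take $\x_0$, $\y$ and $c_0$ as in \eqref{eq:tube}, and let $\X_0=\x_0$. The inequalities of Gronwall and Doob give $\E[\sup_{t\le T}\|\X_t-\y(t)\|]\le C\epsilon e^{2\Lambda LT}$. By Markov's inequality and \eqref{eq:tube},
\[
P^{\uu}_\epsilon(\x_0)\ge1-\epsilon e^{CL}.
\]

For the other bound we first estimate the probability of staying in a tube. Let $\z$ be a $C^1$ path with $\z(0)=\x_0$, and put $\bm{\xi}_t=\X_t-\z(t)$. Suppose that $\|\F_{\uu}(\X_t)-\dot{\z}(t)\|\le\beta$ whenever $\|\bm{\xi}_t\|\le r$. Put $\zeta=1-\|\bm{\xi}\|^2/r^2$. As long as $\zeta\ge0$, It\^o's formula shows that the drift of $\zeta^2$ is at least
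\[
\begin{split}
-\frac{4\beta\zeta\|\bm{\xi}\|}{r^2}+\frac{4\epsilon^2\alpha_0\|\bm{\xi}\|^2}{r^4}-\frac{2n\epsilon^2\alpha_1\zeta}{r^2}
&\ge-\frac{2\beta^2}{\epsilon^2\alpha_0}\zeta^2+\frac{2\epsilon^2}{r^2}\big[\alpha_0-(\alpha_0+n\alpha_1)\zeta\big]\\
&\ge-\Gamma\zeta^2,\qquad \Gamma:=\frac{2\beta^2}{\epsilon^2\alpha_0}+\frac{\epsilon^2(\alpha_0+n\alpha_1)^2}{2\alpha_0r^2}.
\end{split}
\]
Both steps use the inequality of arithmetic and geometric means. Hence $e^{\Gamma t}\zeta_t^2$, stopped when $\zeta$ first vanishes, is a submartingale starting at one. Since $\zeta^2\le1$ until that time,
\begin{equation}
\label{eq:ball}
\mathbb{P}\Big(\sup_{t\le T}\|\X_t-\z(t)\|<r\Big)\ge e^{-\Gamma T}.
\end{equation}

If $\epsilon\sqrt L\le c_0$, apply \eqref{eq:ball} with $\z=\y$, $r=\epsilon/\sqrt L\le c_0/L$ and $\beta=2\Lambda Lr$. The paths in this tube fail by \eqref{eq:tube}, and $\Gamma\le CL$.

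If $\epsilon\sqrt L>c_0$, note that $\x_0\notin\Xr^{\mu}$, since otherwise $\y$ would succeed in the relaxed task at time zero. Apply \eqref{eq:ball} with $\z\equiv\x_0$, $r=\mu/2$ and $\beta$ a bound for all admissible velocities. The paths in this tube miss $\Xr$ until time $T$, so they fail, and $\Gamma\le C\epsilon^{-2}$.

In both cases $\Gamma\le C\min\{L,\epsilon^{-2}\}$, which proves the remaining bound.
\end{proof}

\end{document}
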